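# A Sharp Tractability Threshold for Posterior Sampling with Any Product Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every i.i.d. prior on regression coefficients, which bounds on the singular values of the design allow the posterior to be sampled in polynomial time. A spectral condition was known to be sufficient, and was known to be sharp for two-point priors. We prove that it is sharp for every prior, unless NP = RP. In particular, with unit noise and designs satisfying $\|X\|^2\le b$, sampling is tractable exactly when the prior convolved with $\mathcal N(0,1/b)$ is log-concave. Past this threshold, even the posterior mean is hard to approximate to a constant per coordinate. The same threshold governs probit regression. It is also the point at which a posterior sample in linear regression loses its dimension-free Rényi differential privacy.

## 1 Introduction

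A Bayesian analysis is only usable if its posterior can be computed. In regression, a log-concave prior gives a log-concave posterior, for which polynomial-time samplers have long been available. But the priors that express sparsity or robustness, such as the spike-and-slab, the horseshoe and Student's $t$, are not log-concave. An analyst who picks one would like to know which data sets it can handle.

Recent work offers a sufficient condition [4, 6, 18]. If the singular values of the design lie in a narrow enough window, whose width depends on the prior, an auxiliary variable makes the problem log-concave. For a prior on two points the posterior is an Ising model, and the window is known to be the widest possible [10, 15]. To our knowledge, whether it is the widest possible for any other prior has remained open.

Our approach to this question has a parallel in the privacy analysis of Geumlek, Song and Chaudhuri [11], which we use for our privacy guarantee (Theorem 5). They show that the sensitivity of a posterior to its data is governed by the Hessian of a log-partition function. They then control that Hessian by tempering the likelihood or by raising the prior to a power. We show that the design matrix can itself raise a smoothed version of the prior to a power. This amplifies any failure of log-concavity, however slight, until the posterior encodes an NP-hard problem.

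We carry this out for linear regression and for binary regression. For linear regression we settle the question for every probability measure on the line, with no assumption of symmetry, moments or a density. For probit regression we obtain the same threshold on the norm of the design. As a consequence, heavy-tailed priors are hard at every positive signal-to-noise ratio, and the only priors tractable at all signal-to-noise ratios are the log-concave ones.

## 2 Background

### 2.1 Computational Model.

We fix a probability measure $\mu$ on $\mathbb R$. An instance consists of $N$ observations with likelihood $\mathcal L(\theta)$, where $\theta\in\mathbb R^d$. Its *evidence* and *posterior* are

$$M=\int \mathcal L\,d\mu^{\otimes d},\qquad \pi(d\theta)=M^{-1}\mathcal L(\theta)\,\mu^{\otimes d}(d\theta).$$

Unmarked norms are Euclidean or operator norms.

**Definition 1.** A class of instances is *tractable* if each of the following takes time polynomial in $N$, $d$, the magnitude of the data, and $1/\varepsilon$:

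- sampling from $\pi$ to total variation error $\varepsilon$;
- computing $\mathbb E_\pi\theta$ to error $\varepsilon$, with probability $3/4$;
- computing $\log M$ to error $\varepsilon$, with probability $3/4$.

As is customary for log-concave sampling, we describe algorithms in real arithmetic. They access $\mu$ only through the one-dimensional operations of Section 3.1. Our lower bounds concern ordinary randomized Turing machines, and apply to much cruder approximations.

**Definition 2.** A class is *hard* if, for some $c>0$, a polynomial-time algorithm that does any one of the following with probability $3/4$ would imply NP = RP:

- output a vector within $c\sqrt d$ of an exact posterior draw, under some coupling;
- output a vector within $c\sqrt d$ of $\mathbb E_\pi\theta$;
- output a number within $cd$ of $\log M$.

All our hard instances have rational data of polynomial magnitude.

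### 2.2 Posterior Sampling.

In linear regression the data are a design $X\in\mathbb R^{N\times d}$ and responses $y\in\mathbb R^N$. Scaling the noise to unit variance, we take $\mathcal L(\theta)=e^{-\|y-X\theta\|^2/2}$. For $0\le a<b$, let

$$\mathcal D(a,b)=\{X:\ aI\preceq X^\top X\preceq bI\}.$$

The number $b$ bounds the signal-to-noise ratio, and $b/a$ bounds the condition number of $X^\top X$. Responses are arbitrary. Section 3 classifies $\mathcal D(a,b)$ for every prior, and Section 4 turns to binary responses.

### 2.3 Related Work.

The auxiliary Gaussian variable that we use is the Hubbard–Stratonovich transform. Bauerschmidt and Bodineau [4] applied it to spin systems under a spectral condition. Montanari and Wu [18] and Bruna and Han [6] derived the corresponding condition for linear regression. Apart from its boundary case, our Theorem 1 is their result, and we include a proof for completeness.

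For Ising models, Eldan, Koehler and Zeitouni [9] proved rapid mixing when the spectral width is below one. Kunisky [15] gave average-case evidence that this is optimal, and Galanis, Kalavasis and Kandiros [10] proved NP-hardness above one. The last is the closest earlier work. From it, and from Sly [19], we take the idea of letting a large block of variables act as one bit. The Ising reduction has two explicit, symmetric phases to work with. For a general prior, the phases may be numerous, asymmetric and not computable, and our reduction must avoid locating them exactly.

Other lower bounds address different questions. Gupta et al. [12] prove cryptographic hardness of posterior sampling for a specially constructed high-dimensional prior. He and Zhang [13] give query lower bounds for general non-log-concave densities. Chen et al. [8] prove hardness of optimization with concave penalties, and Sontag and Roy [20] study inference in topic models. On the positive side, Kumar et al. [14] sample spike-and-slab posteriors under restricted isometry assumptions, with data drawn from the model.

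Rényi differential privacy (RDP) is due to Mironov [17]. The RDP of posterior sampling is studied in [11] and, more recently, in [21].

## 3 Tractability of Linear Regression with a Product Prior

In this section we associate an exponential family with the prior and show that its log-partition function decides tractability. Proofs are in the appendix.

### 3.1 Background: The Exponential Family of a Prior

Observing one coefficient in Gaussian noise of precision $b$ gives a posterior in the family

$$\mu_\eta(dx)=e^{\eta x-bx^2/2-C(\eta)}\mu(dx),\qquad C(\eta)=\log\int e^{\eta x-bx^2/2}\mu(dx).$$

For every $\mu$, the function $C$ is smooth, $C(\eta)\le\eta^2/(2b)$, and $C''(\eta)$ is the variance of $\mu_\eta$. Our algorithms evaluate $C$ and sample from $\mu_\eta$ at unit cost.

**Definition 3.** Let $\chi_b=\sup_\eta C''(\eta)\in[0,\infty]$. For the window $[a,b]$, let $\beta=b-a$ and

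$$V(\eta)=\frac{\eta^2}{2\beta}-C(\eta).$$

Since $\beta\le b$, we have $V\ge0$. The function $V$ is convex exactly when $\beta\chi_b\le1$. When $a=0$, the smoothed prior $\mu*\mathcal N(0,1/b)$ has density proportional to $e^{-V(bx)}$.

**Definition 4.** The *critical precision* $b^*$ is the supremum of those $b>0$ for which $\mu*\mathcal N(0,1/b)$ is log-concave. It is zero if there are none.

**Observation 1.** *We have $b\chi_b\le1$ if and only if $b\le b^*$. We have $b^*=\infty$ if and only if $\mu$ is log-concave. If $b^*>0$, then $\int e^{c|x|}d\mu<\infty$ for some $c>0$.*

### 3.2 Mechanisms and Complexity Guarantees

We start with the sampler. Choose a $d\times d$ matrix $L$ with $L^\top L=bI-X^\top X$, and put

$$U(y,z)=\frac{\|y\|^2+\|z\|^2}{2}-\sum_{i=1}^d C\big((X^\top y+L^\top z)_i\big).$$

> **Algorithm 1: Auxiliary Field Sampler**
>
> **Require:** $X\in\mathcal D(a,b)$ and $y$.
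>
> 1. Sample $z$ from the density proportional to $e^{-U(y,z)}$.
> 2. Set $\eta=X^\top y+L^\top z$, and sample $\theta_i\sim\mu_{\eta_i}$ independently.

**Theorem 1** (after [4, 6, 18]). *If $(b-a)\chi_b\le1$, then linear regression on $\mathcal D(a,b)$ is tractable.*

Our main result is that no algorithm handles a wider window.

**Theorem 2.** *Let $\mu$ be any probability measure on $\mathbb R$, and let $0\le a<b$ be rational. If $(b-a)\chi_b>1$, then linear regression on $\mathcal D(a,b)$ is hard.*

The proof rests on a second mechanism, which builds instances. It divides the coefficients into $K$ blocks of size $m$. We write $\bar\theta\in\mathbb R^K$ for the block means and $\mathbf 1$ for the all-ones vector in $\mathbb R^m$.

> **Algorithm 2: Concentrating Design**
>
> **Require:** an integer $m$ and a quadratic $q(\eta)=\frac12\eta^\top P\eta-g^\top\eta+q(0)$ on $\mathbb R^K$, with $P\succ0$.
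>
> 1. Set $G=(\beta^{-1}I+P)^{-1}$, $h=Gg$, and $Q=bI-G\otimes\frac1m\mathbf 1\mathbf 1^\top$.
> 2. Output any $X$ with $X^\top X=Q$, together with $y=XQ^{-1}(h\otimes\mathbf 1)$.

**Lemma 3.** *The output of Algorithm 2 satisfies $(a+\nu)I\preceq X^\top X\preceq bI$, where $\nu>0$ depends only on $\beta$ and a lower bound on the eigenvalues of $P$. If $\theta\sim\pi$ and $\eta\mid\theta\sim\mathcal N(h+G\bar\theta,G/m)$, then $\eta$ has density proportional to $e^{-m\Phi}$, where*

$$\Phi(\eta)=q(\eta)+\sum_{j=1}^K V(\eta_j).$$

*Moreover, with $c_0=\frac12g^\top Gg-q(0)$,*

$$M=\det(2\pi G/m)^{-1/2}\,e^{-\|y\|^2/2-mc_0}\int e^{-m\Phi}.\tag{1}$$

So the design raises $e^{-V}$ to the power $m$, much as the Concentrated Posterior mechanism of [11] does to a conjugate prior. We may also add any strictly convex quadratic, however steep, without leaving $\mathcal D(a,b)$.

We use this freedom to create a symmetry that the prior lacks. Two blocks are tied together as mirror images about a point where $V''<0$. The pair then prefers its two fields to differ, and both signs of the difference are equally good. Finally, we couple the pairs by a weak multilinear term, whose minimum depends only on the two outermost wells.

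**Corollary 4.** *Linear regression on $\mathcal D(0,b)$ is tractable if $\mu*\mathcal N(0,1/b)$ is log-concave, and is hard otherwise. In particular, every prior that is not log-concave is hard at some finite signal-to-noise ratio.*

Raising the likelihood to a power $r$, as in the Diffused Posterior mechanism of [11], multiplies $X$ and $y$ by $\sqrt r$. The tempered class is therefore tractable when $rb\le b^*$ and hard when $rb>b^*$.

### 3.3 Extension: Privacy Has the Same Threshold

Suppose the design is public and the responses are private. Call $y$ and $y'$ *neighboring* if they differ in one entry, by at most one. Releasing a draw from the posterior $\pi_y$ is $(\lambda,\epsilon)$-RDP if the Rényi divergence $D_\lambda(\pi_y\|\pi_{y'})$ is at most $\epsilon$ for all neighbors.

**Theorem 5.** *If $b\le b^*$, then posterior sampling is $(\lambda,\lambda/2)$-RDP for every $X\in\mathcal D(0,b)$ and every $\lambda>1$. If $b>b^*$, then there is $c>0$ such that, for all large even $d$, some $X\in\mathcal D(0,b)$ and neighbors $y,y'$ satisfy $D_\lambda(\pi_y\|\pi_{y'})\ge c\sqrt d$ for every $\lambda>1$.*

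Thus $\mathcal D(0,b)$ is tractable when posterior sampling has a dimension-free privacy guarantee, and is hard when it does not.

### 3.4 Extension: Grouped Coefficients

Group-sparse and categorical priors draw coefficients in independent groups of a fixed size $k$. For a prior $\mu$ on $\mathbb R^k$, define $C(\eta)=\log\int e^{\eta^\top x-b\|x\|^2/2}d\mu$ and $\chi_b=\sup_\eta\|\nabla^2C(\eta)\|$.

**Theorem 6.** *With these definitions, Theorems 1 and 2 hold for every probability measure on $\mathbb R^k$.*

## 4 Tractability of Binary Regression with a Product Prior

In this section we carry the threshold over to generalized linear models with binary responses.

### 4.1 Background: Probit and Logistic Regression

Each observation has a covariate $x_k$, a known offset $o_k$, and a label $y_k\in\{-1,1\}$. The likelihood is

$$\mathcal L(\theta)=\prod_{k=1}^N F\big(y_k(x_k^\top\theta+o_k)\big).$$

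For probit regression, $F$ is the standard normal distribution function. For logistic regression, $F(s)=1/(1+e^{-s})$. The design $X$ has rows $x_k^\top$. Offsets are part of the input, and our hard instances use them.

### 4.2 Mechanisms and Complexity Guarantees

A probit label is the sign of a latent Gaussian response [1]. We therefore run Algorithm 1 with the latent responses sampled jointly with $z$. This sampler is again optimal.

**Theorem 7.** *For every prior, probit regression on $\mathcal D(0,b)$ is tractable if $b\le b^*$ and hard if $b>b^*$.*

The logistic loss has curvature at most $1/4$, which rescales the lower bound.

**Theorem 8.** *For every prior, logistic regression on $\mathcal D(0,4b)$ is hard if $b>b^*$.*

Hence every non-log-concave prior is also hard for logistic regression at some finite design norm. We do not prove that the constant $4$ is optimal.

## 5 Examples

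We now evaluate the threshold for some standard priors.

**Two-point priors.** For the uniform prior on $\{-1,1\}$, we have $C''(\eta)=\operatorname{sech}^2\eta$ and $\chi_b=1$. The threshold is $b-a=1$, in agreement with [9, 10].

**Heavy-tailed priors.** The horseshoe, Cauchy and Student priors have no exponential moment. Neither does a density proportional to $e^{-|x|^p}$ with $0<p<1$. By Observation 1, $b^*=0$ for all of them. Linear, probit and logistic regression are then hard on $\mathcal D(0,b)$ for every $b>0$.

**Spike-and-slab priors.** Let $\mu=(1-\omega)\delta_0+\omega\,\mathcal N(0,1)$ with $0<\omega\le1/2$, and put $\ell=\log\big((1-\omega)\sqrt{1+b}/\omega\big)$. Then $\mu_\eta$ is a mixture of $\delta_0$ and $\mathcal N\big(\frac{\eta}{1+b},\frac1{1+b}\big)$. The weight $w$ of the second component satisfies $\log\frac w{1-w}=\frac{\eta^2}{2(1+b)}-\ell$, so

$$(1+b)C''(\eta)=w+2w(1-w)\Big(\ell+\log\frac w{1-w}\Big).$$

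Taking $w=1/2$ gives a lower bound, and $w(1-w)\log\frac w{1-w}\le1/e$ gives an upper bound:

$$\frac\ell2+\frac12\le(1+b)\chi_b\le\frac\ell2+2.$$

It follows that $b^*=(2+o(1))/\log(1/\omega)$ as $\omega\to0$. Also, $b\chi_b\to\infty$ as $b\to\infty$. So for any fixed $\kappa>1$, designs with condition number at most $\kappa$ are hard once the signal-to-noise ratio is large enough.

## 6 Conclusion

The curvature of a one-dimensional log-partition function determines the worst-case complexity of Bayesian linear regression with any i.i.d. prior. For designs of bounded norm, it also determines whether posterior sampling is private. Our lower bounds choose the responses adversarially, so they leave open the threshold for data drawn from the model. The exact threshold for logistic regression also remains open.

## A Appendix

We use two published results.

**Theorem A** ([3, 16]). *Let $f>0$ be a log-concave function on a cube of side $R$ in $\mathbb R^k$, given by an evaluation oracle, and let $\log f$ be $B$-Lipschitz. In time polynomial in $k$, $RB$ and $1/\varepsilon$, one can sample from the density proportional to $f$ to total variation error $\varepsilon$. In the same time one can estimate $\int f$ to a factor $1\pm\varepsilon$, with probability $3/4$.*

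**Theorem B** ([2, 5]). *There is $\rho>0$ such that it is NP-hard to estimate the independence number of an $n$-vertex graph of maximum degree three to within $\rho n$.*

We also use standard facts about log-concave probability measures, among which we count point masses. They are closed under products, linear images and weak limits, and each has a finite exponential moment [7]. Implicit constants below may depend on $\mu$, $a$ and $b$.

### A.1 Proofs of the Sampling Guarantees

**Proof of Observation 1.** The log-density of $\mu*\mathcal N(0,1/b)$ is $-bx^2/2+C(bx)$ plus a constant. It is concave exactly when $b\chi_b\le1$.

Convolution with a Gaussian preserves log-concavity, and so do weak limits. Hence the set of such $b$ is $\{b>0:b\le b^*\}$. The same two facts show that $b^*=\infty$ exactly when $\mu$ is log-concave.

Finally, for $x\sim\mu$ and an independent centered Gaussian $Z$, Jensen's inequality gives $\mathbb Ee^{c|x|}\le\mathbb Ee^{c|x+Z|}$. The right side is finite for some $c>0$ if $x+Z$ is log-concave. $\square$

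**Proof of Theorem 1.** Since $X^\top X+L^\top L=bI$, we have, with $\eta=X^\top y+L^\top z$,

$$e^{-\|y-X\theta\|^2/2-\|z-L\theta\|^2/2}=e^{-(\|y\|^2+\|z\|^2)/2}\prod_i e^{\eta_i\theta_i-b\theta_i^2/2}.\tag{2}$$

Let $\theta\sim\pi$ and $z\mid\theta\sim\mathcal N(L\theta,I)$. By (2), $z$ has density $(2\pi)^{-d/2}e^{-U(y,z)}/M$, and $\theta\mid z$ has law $\bigotimes_i\mu_{\eta_i}$. So Algorithm 1 is exact if its first step is.

Because $\|L\|^2\le\beta$ and $\beta\chi_b\le1$,

$$0\preceq\nabla_z^2U=I-L\operatorname{diag}\big(C''(\eta_i)\big)L^\top\preceq I.$$

It remains to confine $z$ to a cube. Fix $R_0$ with $\mu([-R_0,R_0])\ge1/2$. Restricting the integral defining $M$ to $[-R_0,R_0]^d$ gives

$$M\ge2^{-d}e^{-\|y\|^2-bR_0^2d}.\tag{3}$$

This bound holds for every prior and every $X\in\mathcal D(0,b)$.

For some $c>0$, the integral $\int e^{c|x|-ax^2/4}d\mu$ is finite. This is immediate if $a>0$, and follows from Observation 1 if $a=0$. Combining it with (3) and $\|y-X\theta\|^2\ge a\|\theta\|^2/2-\|y\|^2$, we get

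$$\mathbb E_\pi e^{c\|\theta\|_1}\le e^{O(d+\|y\|^2)}.\tag{4}$$

Hence $\mathbb E\|z\|=O(d+\|y\|^2)$. By Markov's inequality, a centered cube of side $O((d+\|y\|^2)/\varepsilon)$ holds all but $\varepsilon$ of the mass of $z$.

On this cube $U$ has a polynomial Lipschitz constant, since $\nabla_zU$ is 1-Lipschitz and

$$\|\nabla_zU(y,0)\|\le\sqrt b\,\big(\sqrt d\,|C'(0)|+\chi_b\sqrt b\,\|y\|\big).$$

Theorem A now gives both the sample and the evidence. By (4), $\mathbb E_\pi\|\theta\|^2$ is polynomially bounded. Averaging polynomially many sufficiently accurate samples therefore gives the posterior mean. $\square$

### A.2 Proofs of the Hardness Guarantees

**Proof of Lemma 3.** Each eigenvalue of $Q$ is either $b$ or of the form $b-(\beta^{-1}+p)^{-1}$, where $p$ is an eigenvalue of $P$. This gives the spectral bounds.

Since $X^\top y=h\otimes\mathbf 1$,

$$\mathcal L(\theta)=\exp\Big(-\tfrac12\|y\|^2-\tfrac b2\|\theta\|^2+\tfrac m2\bar\theta^\top G\bar\theta+mh^\top\bar\theta\Big).$$

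The density of $\eta$ given $\theta$ is

$$\det(2\pi G/m)^{-1/2}\exp\Big(-\tfrac m2(\eta-h)^\top G^{-1}(\eta-h)+m(\eta-h)^\top\bar\theta-\tfrac m2\bar\theta^\top G\bar\theta\Big).$$

In the product of these two expressions, the only terms involving $\theta$ are $m\eta^\top\bar\theta-\frac b2\|\theta\|^2$. Their exponential integrates against the prior to $\exp\big(m\sum_jC(\eta_j)\big)$. Finally,

$$\tfrac12(\eta-h)^\top G^{-1}(\eta-h)=\frac{\|\eta\|^2}{2\beta}+q(\eta)+c_0.$$

This gives the density of $\eta$, and integrating over $\eta$ gives (1). $\square$

**Proof of Theorem 2.** Take a graph with $n$ vertices, edge set $E$, maximum degree three and independence number $\alpha$. We may assume that $n$ is large. Put $\xi=\rho/7$.

We will show that each task in Definition 2 estimates $\alpha$ to within $7\xi n$, with probability at least $2/3$. By Theorem B this gives NP $\subseteq$ BPP, which implies NP = RP. The reduction uses finitely many rational constants that do not depend on the graph. It therefore needs no computational access to $\mu$.

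*Step 1: a symmetric potential.* Since $\beta\chi_b>1$, there is a rational $\eta_0$ with $V''(\eta_0)<0$. For some $t_0>0$,

$$\Delta:=2V(\eta_0)-V(\eta_0+t_0)-V(\eta_0-t_0)>0.$$

For positive rationals $\kappa_1,\kappa_2$, define

$$W(s,t)=V(\eta_0+s+t)+V(\eta_0+s-t)+\kappa_1s^2+\kappa_2t^2.$$

Choose $\kappa_2\le\Delta/(2t_0^2)$, so that $W(0,t_0)\le2V(\eta_0)-\Delta/2$.

Next choose $\kappa_1$ so large that $W(s,0)>2V(\eta_0)-\Delta/2$ for all $s$. For $s$ near zero this holds by continuity of $V$. For the remaining $s$ it holds for large $\kappa_1$ because $V\ge0$.

The function $W$ is continuous, even in $t$, and at least $\kappa_1s^2+\kappa_2t^2$. It attains its minimum $W_*$ on a compact set, and by our choices this set misses the line $t=0$. Let $\tau>0$ be the largest value of $|t|$ on the set. Then $(s_*,\tau)$ and $(s_*,-\tau)$ are both minimizers, for some $s_*$. Fix a rational $\tau'\in[\tau,(1+\xi)\tau]$.

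*Step 2: the coupling strength.* Define

$$\delta(t)=\frac{(|t|-\tau')_+}{2\tau'},\qquad\psi(t)=8\delta(t)+3\delta(t)^2.$$

The closed set $\{(s,t):\psi(t)\ge\xi\}$ contains no minimizer of $W$. On it, the ratio $(W-W_*)/\psi$ is continuous and positive. The ratio is also bounded away from zero at infinity, because $\psi(t)=O(t^2)$. So its infimum is positive, and we can fix a rational $0<\gamma\le\kappa_2\tau'^2$ such that

$$W(s,t)-W_*\ge\gamma\,(\psi(t)-\xi)\quad\text{for all }s,t.\tag{5}$$

*Step 3: the instance.* Give each vertex $v$ two fields, written as $\eta_0+s_v+t_v$ and $\eta_0+s_v-t_v$. Thus $K=2n$. Set

$$u_v=\frac12+\frac{t_v}{2\tau'},\qquad H(u)=2\sum_{vw\in E}u_vu_w-\sum_vu_v,$$

$$q(\eta)=\kappa_1\|s\|^2+\kappa_2\|t\|^2+\gamma H(u).$$

The quadratic part of $\gamma H$ is at most $\frac{3\gamma}{4\tau'^2}\|t\|^2\le\frac34\kappa_2\|t\|^2$ in absolute value. Hence the eigenvalues of $P=\nabla^2q$ lie between two positive constants. Also $\|g\|_\infty=O(1)$ and $|q(0)|=O(n)$.

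Run Algorithm 2 with a constant $m$ to be chosen below, so that $d=2mn$. Then $\|y\|^2\le m\|h\|^2/\nu=O(d)$.

A rational $X$ can be found in polynomial time. Gaussian elimination writes $Q$ as a positive rational combination of matrices $xx^\top$ with $x$ rational. Each weight $p/p'$ equals $pp'/p'^2$, and the binary expansion of $pp'$ expresses it as a sum of polynomially many rational squares. Each square gives one row of $X$.

The potential of Lemma 3 is

$$\Phi(\eta)=\sum_vW(s_v,t_v)+\gamma H(u).$$

Since $\Phi\ge q$, there is a constant $A$, independent of $m$, with

$$\int e^{-\Phi}\le A^n.\tag{6}$$

*Step 4: a lower bound on the potential.* Let $\Phi_*=nW_*-\gamma\alpha$ and $S(\eta)=\sum_vu_v$. We claim that, for all $\eta$,

$$\Phi(\eta)\ge\Phi_*+\gamma\big(|S(\eta)-\alpha|-\xi n\big).\tag{7}$$

Let $\hat u_v$ be the projection of $u_v$ onto $[0,1]$, so that $|u_v-\hat u_v|=\delta_v:=\delta(t_v)$. For each edge,

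$$|u_vu_w-\hat u_v\hat u_w|\le\delta_v+\delta_w+\tfrac12(\delta_v^2+\delta_w^2).$$

The degree bound then gives $H(u)\ge H(\hat u)-\sum_v(7\delta_v+3\delta_v^2)$. Together with (5), this yields

$$\Phi\ge nW_*+\gamma\Big(H(\hat u)+\sum_v\delta_v-\xi n\Big).\tag{8}$$

Next, $\sum_v\hat u_v-\sum_{vw\in E}\hat u_v\hat u_w\le\alpha$. Indeed, the left side is multilinear, so it is maximized at the indicator of a vertex set. Deleting one endpoint of each edge inside that set leaves an independent set.

Therefore $\sum_{vw\in E}\hat u_v\hat u_w\ge(\sum_v\hat u_v-\alpha)_+$, and so

$$H(\hat u)+\alpha\ge\Big|\sum_v\hat u_v-\alpha\Big|\ge|S-\alpha|-\sum_v\delta_v.$$

Substituting this into (8) proves (7).

*Step 5: a region of low potential.* Take $s_v=s_*$ for all $v$. Take $t_v=\tau$ on a maximum independent set, and $t_v=-\tau$ elsewhere. Then $u\in[0,1]^n$, and each coordinate is within $\xi/2$ of the indicator of that set.

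The partial derivatives of $H$ are bounded by $5$ on $[0,1]^n$. So at this point $\Phi\le\Phi_*+\frac52\gamma\xi n$. By continuity and the degree bound, $\Phi\le\Phi_*+3\gamma\xi n$ on a surrounding cube whose side $r_0>0$ depends on neither the graph nor $m$. Hence

$$J:=\int e^{-m\Phi}\ge r_0^{2n}\,e^{-m(\Phi_*+3\gamma\xi n)}.\tag{9}$$

*Step 6: concentration.* Let $Y=\Phi(\eta)-\Phi_*-4\gamma\xi n$, with $\eta$ distributed as in Lemma 3. By (6) and (9),

$$\mathbb Ee^{(m-1)Y}\le(A/r_0^2)^n\,e^{\Phi_*+4\gamma\xi n-m\gamma\xi n}.$$

Since $|\Phi_*|\le(W_*+\gamma)n$, the right side is at most $e^{-n}$ for a large enough constant $m\ge2$. We have $Y_+\le e^{(m-1)Y}$, and (7) gives $(|S-\alpha|-5\xi n)_+\le Y_+/\gamma$.

The function $S$ is affine, so

$$\Lambda(\theta):=\mathbb E[S(\eta)\mid\theta]=S(h+G\bar\theta)$$

is an affine function of $\theta$ that the reduction can compute. Put $\operatorname{err}(\theta)=(|\Lambda(\theta)-\alpha|-5\xi n)_+$. By Jensen's inequality,

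$$\mathbb E_\pi\operatorname{err}(\theta)\le e^{-n}/\gamma=o(1).\tag{10}$$

From (6) and (7) we also have $J\le A^ne^{-(m-1)(\Phi_*-\gamma\xi n)}$. Combining this with (9), and enlarging the constant $m$ if needed, gives

$$\Big|\frac{m^{-1}\log J+nW_*}{\gamma}-\alpha\Big|\le4\xi n.\tag{11}$$

*Step 7: the three tasks.* By (10), the bound $|\Lambda-\alpha|\le6\xi n$ holds at a posterior draw with probability $1-o(1)$. By convexity of $\operatorname{err}$, it also holds at the posterior mean.

We have $\|\nabla\Lambda\|\le\|\nabla S\|\,\|G\|/\sqrt m=O(\sqrt{n/m})$. So for a small constant $c$, an error of $c\sqrt d$ in $\theta$ changes $\Lambda$ by at most $\xi n$. Either of the first two tasks therefore gives $\alpha$ to within $7\xi n$.

For the third task, (1) converts an estimate of $\log M$ with error $cd+O(1)$ into an estimate of $\log J$ with error $cd+O(1)$. For small $c$, this changes the fraction in (11) by at most $\xi n$. Replacing $W_*$ by a fixed rational within $\gamma\xi$ of it costs another $\xi n$. Again we obtain $\alpha$ to within $7\xi n$. $\square$

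**Proof of Corollary 4.** If $b\le b^*$, apply Observation 1 and Theorem 1. Otherwise choose a rational $b'\in(b^*,b]$ and apply Theorem 2 to $\mathcal D(0,b')\subseteq\mathcal D(0,b)$. $\square$

### A.3 Proofs of the Extensions

**Proof of Theorem 5.** The posteriors $\pi_y$ form an exponential family in $y$, with log-partition function $\Gamma(y)=\log M(y)+\|y\|^2/2$.

Suppose $b\le b^*$. Up to a constant factor, $M(y)$ is the density of $X\theta+\mathcal N(0,I)$ with $\theta$ drawn from the prior. This vector has the same law as

$$X\big(\theta+\mathcal N(0,I/b)\big)+\mathcal N(0,I-XX^\top/b),$$

with independent terms, and is therefore log-concave. Hence $\nabla^2\Gamma\preceq I$. As in [11],

$$D_\lambda(\pi_y\|\pi_{y'})=\frac{\Gamma(\lambda y+(1-\lambda)y')-\lambda\Gamma(y)}{\lambda-1}+\Gamma(y').$$

Expand $\Gamma$ about $y$. The constant and linear terms cancel, and the remainders total at most $\lambda\|y-y'\|^2/2$.

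Now suppose $b>b^*$. Take $W$ from Step 1 with $a=0$. Run Algorithm 2 with $K=2$ and $q=\kappa_1s^2+\kappa_2t^2$, so that $\Phi=W$, and let $m\to\infty$.

The posterior is invariant under exchanging the two blocks. So $T=\sqrt m(\bar\theta_1-\bar\theta_2)$ is symmetric about zero. Write $T=v^\top\theta$, where $\|v\|=\sqrt2$.

By the same symmetry, $h_1=h_2$, and $(1,-1)$ is an eigenvector of $G$, with eigenvalue $g_-\in(0,b)$. Thus

$$t=\frac{\eta_1-\eta_2}{2}=\frac{g_-T}{2\sqrt m}+\mathcal N\Big(0,\frac{g_-}{2m}\Big).$$

The density proportional to $e^{-mW}$ concentrates near the minimizers of $W$, which are bounded away from $t=0$. Hence $\mathbb E|T|=\Omega(\sqrt m)$.

Let $y'=y+c_1XQ^{-1}v$ with $c_1=\sqrt{\nu/2}$. Then $\|y'-y\|\le1$, and $d\pi_{y'}/d\pi_y$ is proportional to $e^{c_1T}$. Therefore

$$D_\lambda(\pi_y\|\pi_{y'})\ge D_{\mathrm{KL}}(\pi_y\|\pi_{y'})=\log\mathbb E\cosh(c_1T)\ge c_1\mathbb E|T|-\log2=\Omega(\sqrt d).$$

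Finally, multiply $X$, $y$ and $y'$ on the left by an orthogonal matrix that sends $y'-y$ to a coordinate axis. Both posteriors are unchanged, and the responses become neighbors. $\square$

**Proof of Theorem 6.** In the proof of Theorem 1, the matrix $\operatorname{diag}(C''(\eta_i))$ becomes block diagonal. It remains positive semidefinite with norm at most $\chi_b$. The moment bounds apply group by group.

In Lemma 3, let each block consist of $m$ groups, so that $\eta_j,\bar\theta_j\in\mathbb R^k$ and $V(\eta)=\|\eta\|^2/(2\beta)-C(\eta)\ge0$. The computation is unchanged.

If $\beta\chi_b>1$, then $\nabla^2V(\eta_0)$ has a negative eigenvalue at some rational $\eta_0$. So $\Delta>0$ for some $t_0\in\mathbb R^k$. Define $W$ with the penalties $\kappa_1\|s\|^2+\kappa_2\|t\|^2$. As in Step 1, it is even in $t$, and its minimizers form a compact set on which $t\ne0$.

Choose a coordinate of $t$ that is nonzero at some minimizer, and define $\tau$, $\delta$, $\psi$ and $u_v$ from that coordinate. In Step 5, use a pair of minimizers $(s_*,\pm t_*)$ at which that coordinate equals $\pm\tau$. Steps 2–7 then apply with $d=2kmn$, and with $r_0^{2kn}$ as the volume of the cube. $\square$

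### A.4 Proofs in Section 4

**Tractability in Theorem 7.** Let $B$ be the matrix obtained by stacking $X$ over $L$, so that $B^\top B=bI$. Draw $\theta$ from the prior, and draw $(w,z)\sim\mathcal N(B\theta,I)$. Let

$$\Omega=\{w:\ y_k(w_k+o_k)\ge0\text{ for all }k\}.$$

The probit posterior is the law of $\theta$ given $w\in\Omega$, and the evidence is $M=\Pr(w\in\Omega)$.

By (2), $(w,z)$ has density $(2\pi)^{-(N+d)/2}e^{-U(w,z)}$. Given $(w,z)$, the coefficients are independent with laws $\mu_{\eta_i}$, where $\eta=X^\top w+L^\top z$. When $b\le b^*$,

$$0\preceq\nabla^2U=I-B\operatorname{diag}\big(C''(\eta_i)\big)B^\top\preceq I.$$

The bound $F(s)\ge e^{-s^2}/3$ gives, as in (3), $M\ge e^{-O(N+d+\|o\|^2)}$. Before conditioning, Observation 1 gives $\mathbb Ee^{c\|(w,z)\|}\le e^{O(N+d)}$ for some $c>0$. Therefore

$$\mathbb E\big[\|(w,z)\|\,\big|\,w\in\Omega\big]=O(N+d+\|o\|^2).$$

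Since $\Omega$ is a shifted orthant, a cube of polynomial side inside $\Omega\times\mathbb R^d$ holds all but $\varepsilon$ of the conditional mass. The function $U$ has a polynomial Lipschitz constant on it. We conclude with Theorem A, as in the proof of Theorem 1. $\square$

**Hardness in Theorems 7 and 8.** We may assume that $b>b^*$ is rational. Take the linear instance $(X,y)$ from the proof of Theorem 2, with $a=0$. Let it have $N$ rows, likelihood $\mathcal L$ and evidence $M$. Write $\zeta_k=x_k^\top\theta-y_k$.

For a large integer $R$, replace row $k$ by binary observations with label $+1$, as follows.

*Probit.* Use the linear predictors $\zeta_k/2-R$ and $-\zeta_k/2-R$, each twice. They contribute $x_kx_k^\top$ to the Gram matrix. Their likelihood is $F(-R)^4e^{-\phi(\zeta_k)}$, where

$$\phi(\zeta)=-2\log\frac{F(\zeta/2-R)\,F(-\zeta/2-R)}{F(-R)^2}.$$

The Gaussian tail expansion $-\log F(-s)=s^2/2+\log(s\sqrt{2\pi})+O(s^{-2})$ gives $\phi(\zeta)=\zeta^2/2+O(d^2/R^2)$ for $|\zeta|\le d\le R$.

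*Logistic.* Use the linear predictors $\zeta_k/R$ and $-\zeta_k/R$, each $2R^2$ times. They contribute $4x_kx_k^\top$ to the Gram matrix. Their likelihood is $4^{-2R^2}e^{-\phi(\zeta_k)}$, where

$$\phi(\zeta)=4R^2\log\cosh\frac{\zeta}{2R}=\frac{\zeta^2}2+O(d^4/R^2)\quad\text{for }|\zeta|\le d.$$

The new designs lie in $\mathcal D(0,b)$ and $\mathcal D(0,4b)$ respectively. In both cases, a polynomially large $R$ gives $|\phi(\zeta)-\zeta^2/2|\le1/N$ for $|\zeta|\le d$. The function $\phi$ is even and convex, with $\phi(0)=0$. So $\phi\ge0$ everywhere, and $\phi(\zeta)\ge d|\zeta|/4$ for $|\zeta|\ge d$.

Let $\tilde{\mathcal L}=\prod_ke^{-\phi(\zeta_k)}$. This is the new likelihood up to an explicit factor, whose logarithm can be approximated in polynomial time.

Where $\|\zeta\|_\infty\le d$, the ratio $\tilde{\mathcal L}/\mathcal L$ lies in $[1/e,e]$. Elsewhere, both likelihoods are at most $e^{-d\|\zeta\|_\infty/4}$. Since $X^\top X\succeq\nu I$, we also have

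$$\operatorname{err}(\theta)\le\operatorname{poly}(n)\,(1+\|\zeta\|_\infty).$$

So the region $\|\zeta\|_\infty>d$ contributes at most $\operatorname{poly}(n)e^{-d^2/4}$ to the prior integrals of $\mathcal L$, $\tilde{\mathcal L}$ and $\tilde{\mathcal L}\cdot\operatorname{err}$. By (3) and $\|y\|^2=O(d)$, this contribution is $o(M)$.

For large $n$, it follows that $\int\tilde{\mathcal L}\,d\mu^{\otimes d}\in[M/3,3M]$, and that the new posterior $\tilde\pi$ satisfies

$$\mathbb E_{\tilde\pi}\operatorname{err}\le9\,\mathbb E_\pi\operatorname{err}+o(1)=o(1).$$

Step 7 used only this bound and an estimate of $\log M$ to within $cd+O(1)$. It therefore applies to both binary models. $\square$
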